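\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\TU}{\operatorname{TU}}
\newcommand{\AU}{\operatorname{AU}}
\newcommand{\EU}{\operatorname{EU}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PY}{\mathbb{P}(\mathcal{Y})}
\newcommand{\PPY}{\mathbb{P}(\mathbb{P}(\mathcal{Y}))}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\pb}{\overline{p}}
\newcommand{\eps}{\varepsilon}

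\title{Second-Order Uncertainty Quantification:\\ A Metric That Meets All Criteria, at Optimal Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total, aleatoric and epistemic uncertainty of a second-order distribution can be measured by its distances to three reference sets. Sale, Bengs, Caprio and H\"ullermeier introduced this framework with nine criteria, and stated that a Wasserstein distance $\W$ meets all of them. We show that $\W$ violates the additivity criterion and the strict form of the spread criterion, and that no other label-symmetric Wasserstein distance repairs this. We then construct a metric $\D$ that meets all nine criteria, including the strict one. Its measures have closed forms, and its aleatoric and epistemic parts add up to the Shannon entropy of the mean prediction. For $K$ labels it satisfies $\W/2\le\D\le4\W\log(eK/\W)$. The logarithmic distortion is optimal up to a constant among label-symmetric metrics whose total uncertainty is subadditive and additive on product label spaces. Under continuity, the criteria also force total uncertainty to lie between two constant multiples of the entropy of the mean.
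\end{abstract}

\section{INTRODUCTION}

A classifier used in a high-stakes setting should report how uncertain it is, and why. Part of its uncertainty is \emph{aleatoric}: the label is random even if the data-generating process is known. Another part is \emph{epistemic}: the learner does not know that process \citep{HW21}. Bayesian, ensemble and evidential methods express both parts through a second-order distribution, that is, a probability distribution over class-probability vectors. This object must then be summarized by numbers for total ($\TU$), aleatoric ($\AU$) and epistemic ($\EU$) uncertainty.

The usual summary consists of entropy, conditional entropy and mutual information. \citet{Wimmer23} questioned it on axiomatic grounds. In response, \citet{SBCH} listed nine criteria, A0--A8, and proposed to define each measure as a distance to the predictions that lack the corresponding type of uncertainty. Their main result (Theorem~4.1 there\footnote{Numbering and proofs refer to the arXiv version of December 2023.}) states that the Wasserstein distance $\W$ built on total variation satisfies A0--A8. They ask which other metrics do so, and which properties such a metric must have.

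That theorem needs a correction. The additivity criterion A8 fails for two independent fair coins, and the spread criterion A5 holds only in its weak form. Later work has produced measures with good axiomatic properties that are not defined by a distance \citep{SaleVar,SaleLabel}. To our knowledge, no metric that treats the labels symmetrically has been shown to satisfy the full list.

In this paper, we construct such a metric (Theorem~\ref{thm:main}). It satisfies A0--A8 with the strict form of A5, under both readings of A7 and A8 described below. It also yields the identity $\TU=\AU+\EU$, which $\W$ does not. The main ingredient is a decomposition of Shannon entropy whose epistemic part is invariant under shifts and increases strictly under spreads. The metric agrees with $\W$ up to a logarithmic factor, and we prove that this factor is optimal. On the question of necessary properties, we show that Wasserstein distances can produce essentially only the total and aleatoric measures of \citet{SBCH} (Theorem~\ref{thm:wass}). We also show that additivity and subadditivity on products require non-convex balls and, together with A4 and continuity, an entropic total uncertainty (Theorem~\ref{thm:nec}). Finally, we give closed forms for Dirichlet distributions. Proofs are collected in the appendix.

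\section{SECOND-ORDER UQ}

Let $\Y$ be a set of $K\ge2$ labels, $\PY$ the simplex of probability vectors on $\Y$, and $\PPY$ the set of Borel probability measures on $\PY$, with the weak topology. For $Q\in\PPY$, we write $p$ for a random vector with law $Q$ and $\pb=\E_Q[p]$ for its mean. The vertices of the simplex are $\delta_y$, and its center is $\Unif$. Two kinds of second-order distributions play a special role: the point masses $\delta_q$ and the \emph{vertex mixtures}
\[
M_\lambda\coloneqq\sum\nolimits_{y\in\Y}\lambda(y)\,\delta_{\delta_y},\qquad q,\lambda\in\PY .
\]
Logarithms are natural. The Shannon entropy and the Gini index are
\[
H(q)=-\sum\nolimits_y q(y)\log q(y),\qquad G(q)=\sum\nolimits_y q(y)(1-q(y)).
\]

\subsection{Default Measures and Their Alternatives}

The default measures are $\TU=H(\pb)$, $\AU=\E_Q[H(p)]$ and $\EU=I(Q)\coloneqq H(\pb)-\E_Q[H(p)]$. The mutual information $I(Q)$ changes when $Q$ is translated inside the simplex \citep{Wimmer23}. Replacing $H$ by $G$ gives the variance-based measures of \citet{SaleVar,SaleLabel}, with $\EU=\sum_y\Var(p(y))$. This quantity is translation invariant and increases strictly under spreads, and our construction takes the label-wise use of variances from these papers. Unlike $H$, however, $G$ is not additive over independent prediction tasks. See \citet{Alamri26} for a recent discussion of both families.

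\subsection{Distance-based Measures}

Following \citet{SBCH}, a metric $d$ on $\PPY$ \emph{induces} the measures
\begin{equation}\label{eq:induced}
\TU(Q)=\min_{y\in\Y}d(Q,\delta_{\delta_y}),\qquad
\AU(Q)=\inf_{\lambda\in\PY}d(Q,M_\lambda),\qquad
\EU(Q)=\inf_{q\in\PY}d(Q,\delta_q).
\end{equation}
The Wasserstein distance of order $r$ over a ground metric $d_1$ on $\PY$ is $\inf(\E[d_1(p,p')^r])^{1/r}$, the infimum being over couplings of $p\sim Q$ and $p'\sim Q'$. We reserve the symbol $\W$ for $r=1$ and $d_1(p,p')=\frac12\|p-p'\|_1$. This metric is bounded by $1$ and generates the weak topology. It induces \citep[Proposition~4.3]{SBCH}
\begin{equation}\label{eq:W}
\TU_\W=1-\max_y\pb(y),\qquad \AU_\W=1-\E_Q[\max_yp(y)],\qquad \EU_\W=\tfrac12\min_q\E_Q\|p-q\|_1 .
\end{equation}

\citet{Gonzalez26} carry the approach over to credal sets using integral probability metrics, and leave additivity out of their requirements. Entropy has also been related to distances at the first-order level, through minimum-entropy couplings \citep{KSS15} and through transport between laws of probability masses \citep{Tabri26}. These two constructions do not concern the separation of aleatoric from epistemic uncertainty.

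\section{WHAT THE CRITERIA REQUIRE}

\subsection{Axiomatic Foundations}

Let $p\sim Q$. We call $Q'\in\PPY$ a \emph{spread} of $Q$ if it is the law of $p+Z$ with $\E[Z\mid p]=0$, and a \emph{shift} of $Q$ if it is the law of $p+z$ for a constant $z$. The criteria of \citet{SBCH} are as follows.
\begin{enumerate}[noitemsep,leftmargin=10mm]
\item[A0] $\TU,\AU,\EU\ge0$.
\item[A1] $0=\AU(\delta_{\delta_y})\le\AU(\delta_q)\le\AU(\delta_{\Unif})$ for all $y$ and $q$.
\item[A2] $\EU(\delta_q)=0$ for all $q$, and $\AU(Q)=0$ implies $\EU(Q)\le\EU(M_{\Unif})$.
\item[A3] $\max\{\AU,\EU\}\le\TU$.
\item[A4] The uniform distribution $\Dir(1,\dots,1)$ on the simplex maximizes $\TU$.
\item[A5] For every spread $Q'\ne Q$ of $Q$, $\EU(Q')\ge\EU(Q)$ (\emph{weak}) or $\EU(Q')>\EU(Q)$ (\emph{strict}).
\item[A6] For every shift $Q'$ of $Q$, $\EU(Q')=\EU(Q)$.
\item[A7] $\TU(Q)\le\TU(Q_{|\Y_1})+\TU(Q_{|\Y_2})$.
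\item[A8] $\TU(Q_{|\Y_1}\otimes Q_{|\Y_2})=\TU(Q_{|\Y_1})+\TU(Q_{|\Y_2})$.
\end{enumerate}

\textbf{A7 and A8:} The original formulation calls $\Y_1,\Y_2$ partitions of $\Y$, and it can be read in two ways.

In the \emph{product reading}, $\Y=\Y_1\times\Y_2$, and $Q_{|\Y_i}$ is the law of the $i$-th marginal of $p$. The product $Q_1\otimes Q_2$ is the law of $p_1\otimes p_2$ for independent $p_i\sim Q_i$. This reading matches the stated motivation, the subadditivity and additivity of Shannon entropy. All terms are then defined by \eqref{eq:induced}.

In the \emph{block reading}, $\Y$ is the disjoint union of $\Y_1$ and $\Y_2$, and $Q_{|\Y_i}$ is the law of the subvector $(p(y))_{y\in\Y_i}$. The product concatenates independent subvectors. These vectors need not sum to one, so $\TU$ is evaluated by applying its explicit formula to them. The proof of A7 in \citet{SBCH} uses this reading.

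Our metric will satisfy A7 and A8 in both readings. We call $\TU$ \emph{label invariant} if it is unchanged by bijections between label sets. All measures above have this property.

It matters that the three measures come from one metric. For instance, $H(\pb)$, $\E_Q[H(p)]$ and $\sum_y\Var(p(y))$ together satisfy A0--A8, but for $K\ge8$ no metric induces them. Indeed, $\TU-\AU$ would be $2$-Lipschitz and zero on point masses, hence at most $2\EU<2$, whereas it equals $\log K$ at $M_{\Unif}$.

\subsection{Wasserstein Distances}

\begin{prop}\label{prop:fail}
The measures \eqref{eq:W} violate A8 in both readings. They violate strict A5 and the identity $\TU=\AU+\EU$ for every $K\ge2$.
\end{prop}

One might try another order or another ground metric. The next result shows how little this can change. It concerns a single label set and does not use A7 or A8.

\begin{theorem}\label{thm:wass}
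Let $1\le r<\infty$, and let $d_1$ be a continuous, permutation-invariant metric on $\PY$. Suppose the Wasserstein distance of order $r$ over $d_1$ induces measures that satisfy A4 and weak A5. Then $\TU^r=c\,\TU_\W$ and $\AU^r=c\,\AU_\W$ for some $c>0$. If A6 holds as well, then strict A5 fails.
\end{theorem}

\subsection{Arbitrary Distances}

We now allow any metric. The starting point is the first-order characterization of entropy by \citet{AFN74}, which part iii.) below extends to second-order distributions.

\begin{theorem}\label{thm:nec}
Suppose that a metric $d$ on $\PPY$ is given for every finite $\Y$, and that the induced $\TU$ is label invariant and satisfies A7 and A8 in the product reading. Define $a,b>0$ by $\TU(\delta_{(1/2,1/2)})=a\log2$ and $\TU(M_{(1/2,1/2)})=b\log2$.
\begin{itemize}[leftmargin=10mm]
\item[i.)] For all $K\ge2$ and $0<\eps\le\frac12$, there are $Q,Q'$ with $\W(Q,Q')=\eps$ and $d(Q,Q')\ge a\,\eps\log(K/\eps)$.
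\item[ii.)] For every $K\ge4$, some closed ball centered at a point $\delta_{\delta_y}$ is not convex. In particular, $d$ is neither a Wasserstein distance, of any order and over any ground metric, nor an integral probability metric.
\item[iii.)] If $\TU$ is also continuous and satisfies A4, then $b\le a$ and, for all $\Y$ and $Q$,
\[
b\,H(\pb)\;\le\;a\,\E_Q[H(p)]+b\,I(Q)\;\le\;\TU(Q)\;\le\;a\,H(\pb).
\]
\end{itemize}
\end{theorem}

The constants $a$ and $b$ are the units of purely aleatoric and purely epistemic uncertainty. If they agree, part iii.) gives $\TU(Q)=aH(\pb)$. They agree, in particular, if spreads never decrease $\TU$, as \citet{Wimmer23} require. Label invariance cannot be dropped from part ii.): the Hamming distance on $\Y_1\times\Y_2$ leads to a Wasserstein distance that is additive for that one factorization.

\section{AN ENTROPIC METRIC AS DISTANCE}

\subsection{General Case}

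Theorem~\ref{thm:nec} suggests taking $\TU=H(\pb)$. Since $\AU$ vanishes on vertex mixtures, the identity $\TU=\AU+\EU$ then requires $\EU(M_\lambda)=H(\lambda)$. By A6, however, $\EU$ cannot use the location of $Q$. It must therefore recover the weights of a vertex mixture from dispersion alone. We measure dispersion label by label:
\begin{equation}\label{eq:u}
u_y(Q)\coloneqq\tfrac12\Var_Q(p(y))+\tfrac14\E_Q|p(y)-\pb(y)|,\qquad U(Q)\coloneqq\sum\nolimits_yu_y(Q).
\end{equation}
The absolute deviation provides the first bound in part iii.) of the next lemma. The variance provides the second bound and strict monotonicity.

\begin{lemma}\label{lem:u}
For all $Q,Q'\in\PPY$, the following hold.
\begin{itemize}[noitemsep,leftmargin=10mm]
\item[i.)] Shifts preserve each $u_y$, and spreads do not decrease it. A spread $Q'\neq Q$ of $Q$ has $U(Q')>U(Q)$.
\item[ii.)] $u_y(Q)\le\pb(y)(1-\pb(y))$, with equality for vertex mixtures.
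\item[iii.)] $U(Q)\ge\frac12\W(Q,\delta_{\pb})$ and $G(\pb)-U(Q)\ge\frac12\W(Q,M_{\pb})$.
\item[iv.)] $\sum_y|u_y(Q)-u_y(Q')|\le3\W(Q,Q')$.
\end{itemize}
\end{lemma}

Let $\ell(v)=\frac12(1-\sqrt{1-4v})$ be the inverse of $t\mapsto t(1-t)$ on $[0,\frac12]$, and put $x_y(Q)\coloneqq\ell(u_y(Q))$. By part ii.), $x_y(Q)\le\pb(y)$. Thus $x_y(Q)$ is a lower bound on the mean probability of $y$ that depends only on dispersion. We minimize over all means compatible with these bounds.

\begin{defi}\label{def:main}
Let $\Phi\coloneqq H-G$. For $Q\in\PPY$, set
\begin{align}
\sE(Q)&\coloneqq U(Q)+\min\{\Phi(\lambda):\lambda\in\PY,\ \lambda(y)\ge x_y(Q)\text{ for all }y\},\label{eq:E}\\
\sT(Q)&\coloneqq H(\pb),\qquad \sA(Q)\coloneqq\sT(Q)-\sE(Q),\notag
\end{align}
and define
\begin{equation}\label{eq:D}
\D(Q,Q')\coloneqq\max\big\{\tfrac12\W(Q,Q'),\,|\sT(Q)-\sT(Q')|,\,|\sA(Q)-\sA(Q')|,\,|\sE(Q)-\sE(Q')|\big\}.
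\end{equation}
\end{defi}

The minimization in \eqref{eq:E} has an explicit solution.

\begin{prop}\label{prop:closed}
The function $\Phi$ is concave and non-negative on $\PY$. Let $x=(x_y(Q))_{y\in\Y}$, and let $j$ be a label with the largest $x_j$. The minimum in \eqref{eq:E} is attained at
\[
\lambda^*=x+\Big(1-\sum\nolimits_yx_y\Big)\delta_j .
\]
In particular, $\sE(\delta_q)=0$ and $\sE(M_\lambda)=H(\lambda)$ for all $q,\lambda\in\PY$.
\end{prop}

Enlarging a metric by the increments of given functions, as in \eqref{eq:D}, is a standard device and always produces a metric. In general, those functions do not become the distances to their zero sets. The dispersion \eqref{eq:u} was chosen so that here they do.

\begin{prop}\label{prop:induce}
The metric $\D$ induces $\TU=\sT$, $\AU=\sA$ and $\EU=\sE$. The three distances in \eqref{eq:induced} are attained at $\delta_{\delta_y}$ for a most probable label $y$ under $\pb$, at $M_{\pb}$, and at $\delta_{\pb}$, respectively. Among all metrics $d\ge\frac12\W$ that induce these measures, $\D$ is the smallest.
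\end{prop}

Next, we compare $\D$ with $\W$. Write $\omega_K(t)\coloneqq t\log(eK/t)$, with $\omega_K(0)=0$. Although $\ell$ has a square-root singularity, $\sE$ has the same modulus of continuity as entropy, up to a constant.

\begin{prop}\label{prop:cont}
If $\W(Q,Q')=w$, then $|\sT(Q)-\sT(Q')|\le\omega_K(w)$ and $|\sE(Q)-\sE(Q')|\le3\,\omega_K(w)$.
\end{prop}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every finite label set, $\D$ is a metric on $\PPY$ that generates the weak topology and is unchanged by relabeling. Moreover:
\begin{itemize}[leftmargin=10mm]
\item[i.)] The measures induced by $\D$ satisfy A0--A8, with A5 in its strict form and with A7 and A8 in both readings.
\item[ii.)] They satisfy $\TU=\AU+\EU$ and take values in $[0,\log K]$. The value $\log K$ is attained by $\AU$ only at $\delta_{\Unif}$, and by $\EU$ only at $M_{\Unif}$.
\item[iii.)] $\frac12\W\le\D\le4\,\omega_K(\W)$.
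\item[iv.)] The upper bound is optimal within a factor of $8$. More precisely, take any metrics $d$ as in Theorem~\ref{thm:nec}, scaled to have the same unit $a=1$ as $\D$. For all $K\ge2$ and $0<\eps\le\frac12$, some pair of distributions has $\W=\eps$ and $d\ge\frac12\omega_K(\eps)$.
\end{itemize}
\end{theorem}

The logarithm is needed only for the product reading.

\begin{corollary}\label{cor:block}
Replace $H$ by $G$ in Definition~\ref{def:main}, so that $\Phi=0$. The resulting metric $\D_0$ satisfies $\frac12\W\le\D_0\le5\W$. Its measures satisfy $\TU=\AU+\EU$ and A0--A8, with strict A5 and with A7 and A8 in the block reading.
\end{corollary}

\subsection{Dirichlet Distribution}

For a Dirichlet distribution, \citet{SBCH} evaluate $\AU_\W$ by simulation and $\EU_\W$ by constrained optimization. The measures induced by $\D$ need neither.

\begin{prop}\label{prop:dir}
Let $Q=\Dir(\alpha_1,\dots,\alpha_K)$, $\alpha_0=\sum_y\alpha_y$ and $m_y=\alpha_y/\alpha_0$. With $B$ the Beta function,
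\[
u_y(Q)=\frac{m_y(1-m_y)}{2(\alpha_0+1)}+\frac{m_y^{\alpha_y}(1-m_y)^{\alpha_0-\alpha_y}}{2\alpha_0\,B(\alpha_y,\alpha_0-\alpha_y)} .
\]
\end{prop}

Together with Proposition~\ref{prop:closed}, this gives $\TU=H(m)$, $\EU=U+\Phi(\lambda^*)$ and $\AU=\TU-\EU$ in $O(K)$ function evaluations. For $K=2$ we have $x_1=x_2$, and the formula reduces to $\EU=H(x_1,1-x_1)$. For example, $\Dir(1,1)$ has $u_y=5/48$ and $(\TU,\AU,\EU)\approx(0.69,0.33,0.36)$. For $\Dir(1,1,1)$, we get $u_y=25/324$ and $(\TU,\AU,\EU)\approx(1.10,0.59,0.51)$.

\section{CONCLUSION}

The criteria of \citet{SBCH} can all be met within their distance-based framework, together with strict monotonicity and an additive decomposition. In the product reading, a label-symmetric metric that does so cannot be a Wasserstein distance or an integral probability metric. It must also exceed $\W$ by a logarithmic factor on some pairs, and our metric matches this bound.

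Several questions remain. We have not determined the best constant in Theorem~\ref{thm:main}. Theorem~\ref{thm:nec} constrains only total uncertainty, and we do not claim that our decomposition is unique. It would be useful to know which further criteria single one out, and how the new measures perform in tasks such as selective prediction.

\appendix
\section{Proofs}

\subsection*{Proof of Proposition \ref{prop:fail}}
Take $K=4$, $|\Y_1|=|\Y_2|=2$ and $Q=\delta_{\Unif}$. In both readings, $Q=Q_{|\Y_1}\otimes Q_{|\Y_2}$ and $\TU_\W(Q)=\frac34$. The right-hand side of A8 is $\frac12+\frac12$ in the product reading and $\frac34+\frac34$ in the block reading.

For arbitrary $K$, consider
\begin{equation}\label{eq:pair}
Q_0=\tfrac12\delta_{\delta_2}+\tfrac12\delta_{(\delta_1+\delta_2)/2},\qquad Q_1=\tfrac34\delta_{\delta_2}+\tfrac14\delta_{\delta_1}.
\end{equation}
Splitting the second atom of $Q_0$ equally between $\delta_1$ and $\delta_2$ shows that $Q_1$ is a spread of $Q_0$. We have $\frac12\|p-q\|_1\ge|p(1)-q(1)|$, with equality if $p$ and $q$ lie on the edge from $\delta_1$ to $\delta_2$. Hence $\EU_\W(Q_i)=\min_{t\in[0,1]}\E_{Q_i}|p(1)-t|=\frac14$ for $i=0,1$, and strict A5 fails. Also $\TU_\W(Q_0)=\AU_\W(Q_0)=\frac14$, so $\TU_\W\ne\AU_\W+\EU_\W$. \qed

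\subsection*{Proof of Theorem \ref{thm:wass}}
Put $C=d_1^r$. There is only one coupling with a point mass, and the cheapest transport to the vertices sends each point to a nearest one. Therefore
\[
\TU^r=\min_y\E_Q[C(p,\delta_y)],\qquad \AU^r=\E_Q[\min_yC(p,\delta_y)],\qquad \EU^r=\min_q\E_Q[C(p,q)].
\]

\emph{Step 1: $\EU$ determines $C$.} For $q\in\PY$ and $R\in\PPY$, we claim that
\begin{equation}\label{eq:limit}
\lim_{\eps\downarrow0}\eps^{-1}\EU\big((1-\eps)\delta_q+\eps R\big)^r=\E_R[C(p,q)].
\end{equation}
Choosing the center $q$ gives the upper bound. An optimal center $q_\eps$ therefore satisfies $(1-\eps)C(q,q_\eps)\le\eps\max C$, so $d_1(q,q_\eps)\to0$. By the triangle inequality, $C(\cdot,q_\eps)\to C(\cdot,q)$ uniformly. The expression under the limit is at least $\E_R[C(p,q_\eps)]$, which proves \eqref{eq:limit}.

If $R'$ is a spread of $R$, then $(1-\eps)\delta_q+\eps R'$ is a spread of $(1-\eps)\delta_q+\eps R$. Take $R'$ to have two atoms and $R$ to be the point mass at its mean. Weak A5 and \eqref{eq:limit} then show that $C(\cdot,q)$ is convex for every $q$.

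\emph{Step 2: distances to the vertices.} Let $f(p)=\frac1K\sum_yC(p,\delta_y)$, a continuous symmetric function. If $Q$ is permutation invariant, then $\TU(Q)^r=\E_Q[f]$. Applying A4 to the uniform distribution on the permutations of a point $q$ gives $f(q)\le\E_{\Dir(1,\dots,1)}[f]$ for every $q$. Since $\Dir(1,\dots,1)$ has full support, $f$ is constant. Convex functions with a constant sum are affine. By symmetry, $c=C(\delta_{y'},\delta_y)>0$ is the same for all $y'\ne y$, and so
\begin{equation}\label{eq:vertex}
C(p,\delta_y)=c\,(1-p(y)).
\end{equation}
This proves the formulas for $\TU$ and $\AU$.

\emph{Step 3: failure of strict A5.} Assume A6. By \eqref{eq:limit} with $R$ a point mass, $C(p,q)=N(p-q)$ for a function $N$ on $\mathcal B=\{v:\sum_yv(y)=0,\ \|v\|_1\le2\}$. This function is even and symmetric. For $v\in\mathcal B$ with positive and negative parts $v_\pm$, put
\[
s=1-\tfrac12\|v\|_1,\qquad p_v=v_++s\,\Unif,\qquad q_v=v_-+s\,\Unif .
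\]
Then $N(v)=C(p_v,q_v)$, so $N$ is continuous. If $\|v\|_1<2$, then $p_v$ lies in the relative interior of the simplex, and $N(v+z)=C(p_v+z,q_v)$ for all small $z$ with zero sum. By Step~1, $N$ is locally convex on the relative interior of $\mathcal B$. It is therefore convex there, and by continuity on all of $\mathcal B$.

Let $\tilde v$ be the average of $v$ over the permutations that fix label $1$. If $v(1)\le0$, then $\delta_1+\tilde v\in\PY$, and \eqref{eq:vertex} gives $N(v)\ge N(\tilde v)=c|v(1)|$. By evenness, $N(v)\ge c|v(1)|$ for all $v\in\mathcal B$. By \eqref{eq:vertex} and evenness, equality holds for multiples of $\delta_2-\delta_1$. The distributions \eqref{eq:pair} thus satisfy $\EU(Q_i)^r=c\min_{t\in[0,1]}\E_{Q_i}|p(1)-t|=c/4$ for $i=0,1$. \qed

\subsection*{Proof of Theorem \ref{thm:nec}}
We use two published results.

\emph{The theorem of \citet{AFN74}.} Let $S$ be a real function on finite probability vectors. Suppose $S$ is symmetric, unchanged by appending zeros, subadditive with respect to the two marginals of a joint distribution, and additive on products. Then $S(q)=\alpha H(q)+\beta\log|\operatorname{supp}q|$ for constants $\alpha,\beta\ge0$.

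\emph{Coding with side information \citep{SW73}.} Let $(X_i,X_i')$ be i.i.d.\ copies of a finite-valued pair $(X,X')$, and let $\eta>0$. There are maps $f_n$ with at most $e^{n(H(X|X')+\eta)}$ values such that $X^n=(X_1,\dots,X_n)$ can be recovered from $f_n(X^n)$ and $(X_1',\dots,X_n')$ with error probability tending to $0$. For constant $X'$, this is Shannon's source coding theorem.

Characterizing a functional by taking powers and compressing them is a known method; see \citet{DHR02} for entanglement measures and \citet{LCA26} for first-order entropies.

\emph{Preliminaries.} The constants $a,b$ are positive because the reference set of $\TU$ is finite and $d$ is a metric. Set $\TU=0$ on one-point label sets. For a map $f:\Y\to\Y'$, let $f_*Q$ be the law of the image of $p\sim Q$ under $f$.

Suppose $f$ is injective, and fix $y_0\in\Y$ and $y_0'\in\Y'$. The injections $y\mapsto(y,y_0')$ and $y\mapsto(y_0,f(y))$ differ by a permutation of $\Y\times\Y'$. Label invariance gives $\TU(Q\otimes\delta_{\delta_{y_0'}})=\TU(\delta_{\delta_{y_0}}\otimes f_*Q)$, and so $\TU(Q)=\TU(f_*Q)$ by A8. Combining this with A7 yields
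\begin{equation}\label{eq:joint}
\TU(Q)\le\sum\nolimits_{i=1}^k\TU((f_i)_*Q)\qquad\text{whenever $(f_1,\dots,f_k)$ is injective.}
\end{equation}
Marginals and products of point masses are the point masses at the first-order marginals and products. The same holds for vertex mixtures. Hence the theorem of Acz\'el, Forte and Ng applies to $q\mapsto\TU(\delta_q)$ and to $\lambda\mapsto\TU(M_\lambda)$, with $\alpha+\beta$ equal to $a$ and $b$, respectively. Since $\log|\operatorname{supp}q|\ge H(q)$,
\begin{equation}\label{eq:afn}
\TU(\delta_q)\ge aH(q),\qquad\TU(M_\lambda)\ge bH(\lambda).
\end{equation}
If $\TU$ is continuous, then $\beta=0$ in both cases, and \eqref{eq:afn} holds with equality.

\emph{Part i.)} Let $q=(1-\eps,\frac\eps{K-1},\dots,\frac\eps{K-1})$. Then $\W(\delta_q,\delta_{\delta_1})=\eps$ and $d(\delta_q,\delta_{\delta_1})\ge\TU(\delta_q)\ge aH(q)$. By concavity, $-(1-\eps)\log(1-\eps)\ge\eps\log2$ on $[0,\frac12]$. Thus $H(q)\ge\eps\log(2(K-1)/\eps)\ge\eps\log(K/\eps)$.

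\emph{Part ii.)} The $\binom K2$ mixtures $M_{(\delta_i+\delta_j)/2}$ with $i<j$ all have total uncertainty $b\log2$. Since $\binom K2>K$, two of them lie in the closed ball of radius $b\log2$ around the same point $\delta_{\delta_y}$. Their average is $M_\lambda$, where the non-zero entries of $\lambda$ are $(\frac12,\frac14,\frac14)$ or $(\frac14,\frac14,\frac14,\frac14)$. By \eqref{eq:afn}, $\TU(M_\lambda)\ge\frac32b\log2$, so $M_\lambda$ is outside that ball.

In contrast, a Wasserstein ball around $\delta_{\delta_y}$ is given by a bound on $\E_Q[d_1(p,\delta_y)^r]$, or on the essential supremum of $d_1(p,\delta_y)$ if $r=\infty$. It is therefore convex. An integral probability metric $\sup_{g\in\mathcal F}|\E_Q[g]-\E_{Q'}[g]|$ is convex in $Q$, so its balls are convex too.

\emph{Part iii.), Step 1: the range of $\TU$.} Each of the $n$ marginals of the uniform distribution on $\mathbb P(\Y^n)$ is $\Dir(K^{n-1},\dots,K^{n-1})$. By A8, A4 and A7,
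\[
n\TU(Q)=\TU(Q^{\otimes n})\le n\TU\big(\Dir(K^{n-1},\dots,K^{n-1})\big).
\]
These Dirichlet distributions converge weakly to $\delta_{\Unif}$. Hence
\begin{equation}\label{eq:range}
\TU(Q)\le a\log K\qquad\text{for all $\Y$ and $Q$.}
\end{equation}
Taking $Q=M_{(1/2,1/2)}$ gives $b\le a$, and with it the first inequality of part iii.).

\emph{Step 2: an approximate form of \eqref{eq:joint}.} Let $R$ be a second-order distribution on a finite set $\mathcal Z$, and let $Z^n$ have i.i.d.\ entries drawn from the mean of $R$. The law of $Z^n$ is the mean of $R^{\otimes n}$. Suppose that $Z^n$ can be recovered from $f_{n,1}(Z^n),\dots,f_{n,k}(Z^n)$ with error probability $\eps_n\to0$. We claim that
\begin{equation}\label{eq:approx}
n\TU(R)\le\sum\nolimits_{i=1}^k\TU\big((f_{n,i})_*R^{\otimes n}\big)+o(n).
\end{equation}
Encode the elements of $\mathcal Z^n$ injectively by $L=n\lceil\log_2|\mathcal Z|\rceil$ bits. For $z\in\mathcal Z^n$, let $e_j(z)\in\{0,1\}$ indicate whether $z$ and its reconstruction differ in bit $j$. The map $(f_{n,1},\dots,f_{n,k},e_1,\dots,e_L)$ is injective. The mean of $(e_j)_*R^{\otimes n}$ gives probability at most $\eps_n$ to the label $1$, so this distribution is within $\W$-distance $\eps_n$ of $\delta_{\delta_0}$. By continuity of $\TU$ on the label set $\{0,1\}$, its total uncertainty tends to $0$ uniformly in $j$. Since $L=O(n)$, A8 and \eqref{eq:joint} give \eqref{eq:approx}.

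\emph{Step 3: the upper bound.} Apply \eqref{eq:approx} with $R=Q$ and a source code with at most $e^{n(H(\pb)+\eta)}$ values. By \eqref{eq:range}, $\TU(Q)\le a(H(\pb)+\eta)$ for every $\eta>0$.

\emph{Step 4: the lower bound.} Both sides are continuous, so we may assume $Q=\sum_{\theta=1}^m\mu(\theta)\delta_{p_\theta}$. Let $\Theta\sim\mu$ and $V_1\sim p_1,\dots,V_m\sim p_m$ be independent. Write $\nu$ for the law of $V=(V_1,\dots,V_m)$, and put $Y=V_\Theta$. Consider $R=M_\mu\otimes\delta_\nu$. Its mean is the law of $(\Theta,V)$, its image under $(\theta,v)\mapsto v_\theta$ is $Q$, and $\TU(R)=bH(\Theta)+aH(V)$.

Take $n$ independent copies of $(\Theta,V)$ and apply coding with side information twice. First, $\Theta^n$ can be recovered from $Y^n$ and a function $s_n(\Theta^n)$ with at most $e^{n(H(\Theta|Y)+\eta)}$ values. Second, $V^n$ can be recovered from $(\Theta^n,Y^n)$ and a function $t_n(V^n)$ with at most $e^{n(H(V|\Theta,Y)+\eta)}$ values. Thus \eqref{eq:approx} applies to the three maps $Y^n$, $s_n$ and $t_n$. The images of $R^{\otimes n}$ under them are $Q^{\otimes n}$, a vertex mixture and a point mass, respectively. Using A8 and equality in \eqref{eq:afn}, and letting $n\to\infty$ and then $\eta\to0$, we obtain
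\[
bH(\Theta)+aH(V)\le\TU(Q)+bH(\Theta\mid Y)+aH(V\mid\Theta,Y).
\]
Now $H(\Theta)-H(\Theta\mid Y)=I(Q)$. Since $V$ is independent of $\Theta$, and $Y$ is a function of $(\Theta,V)$, we also have $H(V)-H(V\mid\Theta,Y)=H(Y\mid\Theta)=\E_Q[H(p)]$. Rearranging gives the claim. \qed

\subsection*{Proof of Lemma \ref{lem:u}}
\emph{i.)} Both terms in \eqref{eq:u} are expectations of convex functions of $p-\pb$. Shifts preserve them, and by the conditional Jensen inequality spreads do not decrease them. A spread by $Z$ increases $\sum_y\Var(p(y))$ by $\E\|Z\|_2^2$, which is positive if $Q'\ne Q$.

\emph{ii.) and iii.)} A Bernoulli variable with mean $m$ has variance $m(1-m)$ and mean absolute deviation $2m(1-m)$. This gives the equality for vertex mixtures.

For general $Q$, draw $p\sim Q$ and then $Y\sim p$. The vector $\delta_Y$ has law $M_{\pb}$, and $\E[\delta_Y\mid p]=p$. By Jensen's inequality, $\E|p(y)-\pb(y)|\le2\pb(y)(1-\pb(y))$. Also $\Var(p(y))=\pb(y)(1-\pb(y))-\E[p(y)(1-p(y))]$. Therefore
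\[
\pb(y)(1-\pb(y))-u_y(Q)\ge\tfrac12\E[p(y)(1-p(y))]\ge0 ,
\]
which proves ii.). Summing over $y$ gives $G(\pb)-U(Q)\ge\frac12\E[G(p)]$. The coupling $(p,\delta_Y)$ has cost $\E[1-p(Y)]=\E[G(p)]$, so $\E[G(p)]\ge\W(Q,M_{\pb})$. Finally, $U(Q)\ge\frac14\E\|p-\pb\|_1=\frac12\W(Q,\delta_{\pb})$.

\emph{iv.)} Take any coupling $(p,p')$ of $Q$ and $Q'$. Write $X=p(y)$, $X'=p'(y)$ and $w_y=\E|X-X'|$. Then
\[
|\Var X-\Var X'|=\big|\E\big[(X-X')(X+X'-\E[X+X'])\big]\big|\le2w_y .
\]
By the triangle inequality, the mean absolute deviations also differ by at most $2w_y$. Hence $|u_y(Q)-u_y(Q')|\le\frac32w_y$. The infimum of $\sum_yw_y$ over couplings is $2\W(Q,Q')$. \qed

\subsection*{Proof of Proposition \ref{prop:closed}}
Let $\lambda\in\PY$ have positive entries, and let $z$ have zero sum. Then $\|z\|_\infty\le\frac12\|z\|_1$, so $2\|z\|_2^2\le\|z\|_1^2$. By the Cauchy--Schwarz inequality, the second derivative of $\Phi$ at $\lambda$ in direction $z$ is
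\[
-\sum\nolimits_y\frac{z(y)^2}{\lambda(y)}+2\|z\|_2^2\le-\|z\|_1^2+2\|z\|_2^2\le0 .
\]
By continuity, $\Phi$ is concave on $\PY$. It vanishes at the vertices and is therefore non-negative.

Put $s=1-\sum_yx_y\ge0$. The feasible set in \eqref{eq:E} is the convex hull of the points $x+s\delta_y$, so the minimum is attained at one of them. For $y\ne j$, we have $x_y\le x_j\le x_j+s$. Hence $x+s\delta_y$ is a convex combination of $\lambda^*=x+s\delta_j$ and the vector obtained from $\lambda^*$ by exchanging coordinates $y$ and $j$. Concavity and symmetry give $\Phi(x+s\delta_y)\ge\Phi(\lambda^*)$. This argument applies to every vector $x\ge0$ with $\sum_yx_y\le1$.

For $Q=\delta_q$, we have $U=0$ and $\lambda^*$ is a vertex, so $\sE=0$. For $Q=M_\lambda$, Lemma~\ref{lem:u} gives $U=G(\lambda)$ and $x_y=\min\{\lambda(y),1-\lambda(y)\}$. If no entry of $\lambda$ exceeds $\frac12$, then $\lambda^*=x=\lambda$. If $\lambda(i)>\frac12$, then $x_y=\lambda(y)$ for $y\ne i$, and $x_i=\sum_{y\ne i}x_y$ is a largest entry. Choosing $j=i$ again gives $\lambda^*=\lambda$. In both cases, $\sE=G(\lambda)+\Phi(\lambda)=H(\lambda)$. \qed

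\subsection*{Proof of Proposition \ref{prop:induce}}
As the maximum of a metric and three pseudometrics, $\D$ is a metric. The vector $\pb$ is feasible in \eqref{eq:E}, so the minimum there lies in $[0,\Phi(\pb)]$. By Lemma~\ref{lem:u},
\begin{equation}\label{eq:lower}
\sE(Q)\ge U(Q)\ge\tfrac12\W(Q,\delta_{\pb}),\qquad \sA(Q)\ge G(\pb)-U(Q)\ge\tfrac12\W(Q,M_{\pb}).
\end{equation}
In particular, $\sA$ and $\sE$ lie between $0$ and $\sT$. For a most probable label $y$, we also have
\begin{equation}\label{eq:lowerT}
\sT(Q)\ge G(\pb)\ge1-\pb(y)=\W(Q,\delta_{\delta_y}).
\end{equation}
By Proposition~\ref{prop:closed}, the triple $(\sT,\sA,\sE)$ equals $(H(q),H(q),0)$ at $\delta_q$ and $(H(\lambda),0,H(\lambda))$ at $M_\lambda$. Each of the three functions thus vanishes on its reference set. By \eqref{eq:D}, the induced measures are at least $\sT$, $\sA$ and $\sE$.

For the reverse inequalities, we compute the absolute differences of $(\sT,\sA,\sE)$ between $Q$ and the three proposed points:
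\[
\delta_{\delta_y}:\ (\sT(Q),\sA(Q),\sE(Q)),\qquad M_{\pb}:\ (0,\sA(Q),\sA(Q)),\qquad \delta_{\pb}:\ (0,\sE(Q),\sE(Q)).
\]
Together with \eqref{eq:lower} and \eqref{eq:lowerT}, this gives $\D(Q,\delta_{\delta_y})=\sT(Q)$, $\D(Q,M_{\pb})=\sA(Q)$ and $\D(Q,\delta_{\pb})=\sE(Q)$.

The distance to a set is $1$-Lipschitz. A metric that induces $\sT,\sA,\sE$ therefore dominates the last three terms in \eqref{eq:D}, which proves minimality. \qed

\subsection*{Proof of Proposition \ref{prop:cont}}
For $\sT$, we use the coupling argument of \citet{Zhang07}. The means of $Q$ and $Q'$ are at total variation distance $\tau\le w$. They are thus the laws of labels $Y,Y'$ that differ with probability $\tau$. By Fano's inequality,
\[
H(Y)-H(Y')\le H(Y\mid Y')\le H(\tau,1-\tau)+\tau\log K\le\omega_K(\tau)\le\omega_K(w).
\]
Here we used $-(1-\tau)\log(1-\tau)\le\tau$ and the fact that $\omega_K$ increases on $[0,1]$. The same bound holds with $Y$ and $Y'$ exchanged.

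For $\sE$, let $\mathcal S=\{u\in[0,\frac14]^{\Y}:\sum_y\ell(u_y)\le1\}$, and define on $\mathcal S$
\[
F(u)=\sum\nolimits_yu_y+\min\{\Phi(\lambda):\lambda\in\PY,\ \lambda(y)\ge\ell(u_y)\text{ for all }y\}.
\]
Then $\sE(Q)=F(u(Q))$. The set $\mathcal S$ is closed under decreasing coordinates within $[0,\frac14]$, and $F$ is non-decreasing in each coordinate. Put
\[
\psi(t)=\int_0^t\Big(1+\log\frac1v\Big)\,\mathrm dv=t\Big(2+\log\frac1t\Big).
\]
This function is concave and increasing on $[0,e]$. We claim that if $u,u'\in\mathcal S$ differ only in coordinate $y$, with $u_y<u_y'$, then
\begin{equation}\label{eq:onestep}
F(u')-F(u)\le\int_{u_y}^{u_y'}\Big(1+\log\frac1v\Big)\,\mathrm dv\le\psi(u_y'-u_y).
\end{equation}
The second inequality holds because the integrand decreases. For the first, apply $\ell$ coordinatewise to get $x=\ell(u)$ and $x'=\ell(u')$. Let $\lambda=x+s\delta_j$ be the minimizer for $u$ from the proof of Proposition~\ref{prop:closed}. Since $u'\in\mathcal S$, we have $s\ge x_y'-x_y$.

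If $j=y$, then $\lambda$ is feasible for $u'$, so $F(u')-F(u)\le u_y'-u_y$ and \eqref{eq:onestep} holds. Otherwise, set $\lambda_t=\lambda+(t-x_y)(\delta_y-\delta_j)$ for $t\in[x_y,x_y']$. Then $\lambda_t(y)=t$, and $\lambda_{x_y'}$ is feasible for $u'$. For $x_y<t<x_y'$, we have $0<t<\frac12$ and $\lambda_t(j)>0$, and
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\Phi(\lambda_t)&=\log\lambda_t(j)-2\lambda_t(j)-\log t+2t\\
&\le\log\frac1{2t}-(1-2t)\;\le\;(1-2t)\log\frac1{2t}\;\le\;(1-2t)\log\frac1{t(1-t)} .
\end{align*}
The first inequality uses $\log z-2z\le-\log2-1$. The second uses $z\log(1/z)\le1-z$ with $z=2t$. Integrating and substituting $v=t(1-t)$ gives $\Phi(\lambda_{x_y'})-\Phi(\lambda)\le\int_{u_y}^{u_y'}\log(1/v)\,\mathrm dv$. This proves \eqref{eq:onestep}.

Now let $u=u(Q)$ and $u'=u(Q')$. Move from their coordinatewise minimum $u\wedge u'$ to $u'$, one coordinate at a time. All intermediate points lie in $\mathcal S$. Monotonicity of $F$, \eqref{eq:onestep}, Jensen's inequality and Lemma~\ref{lem:u}~iv.) give, for $w>0$,
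\[
F(u')-F(u)\le F(u')-F(u\wedge u')\le\sum\nolimits_y\psi(|u_y'-u_y|)\le K\psi\Big(\frac{3w}K\Big)=3w\Big(2+\log\frac K{3w}\Big).
\]
Here $3w/K\le\frac32<e$. Since $2-\log3<1$, the right-hand side is at most $3\omega_K(w)$. Exchanging $Q$ and $Q'$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
Definition~\ref{def:main} does not depend on the names of the labels. By Proposition~\ref{prop:cont} and $\sA=\sT-\sE$, every term in \eqref{eq:D} is at most $4\omega_K(\W)$. This proves iii.), and shows that $\D$ and $\W$ generate the same topology. By Proposition~\ref{prop:induce}, the induced measures are $\sT,\sA,\sE$.

For ii.), the identity holds by definition, and $0\le\sA,\sE\le\sT\le\log K$. If $\sA(Q)=\log K$, then $\pb=\Unif$ and $\sE(Q)=0$, so $Q=\delta_{\Unif}$ by \eqref{eq:lower}. Likewise, $\sE(Q)=\log K$ forces $Q=M_{\Unif}$. Both values are attained by Proposition~\ref{prop:closed}.

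For i.), we check the criteria in turn.
\begin{itemize}[leftmargin=18mm]
\item[A0, A3:] These follow from ii.).
\item[A1:] We have $\sA(\delta_q)=H(q)$, which is zero at the vertices and maximal at $\Unif$.
\item[A2:] We have $\sE(\delta_q)=0$, and $\sE(Q)\le\log K=\sE(M_{\Unif})$ for every $Q$.
\item[A4:] The mean of $\Dir(1,\dots,1)$ is $\Unif$, so its total uncertainty is $\log K$.
\item[A5:] Let $Q'\ne Q$ be a spread of $Q$. By Lemma~\ref{lem:u}, $U(Q')>U(Q)$ and $x_y(Q')\ge x_y(Q)$ for all $y$. The feasible set in \eqref{eq:E} can only shrink, so the minimum does not decrease. Hence $\sE(Q')>\sE(Q)$.
\item[A6:] The function $\sE$ depends only on the numbers $u_y$, which shifts preserve.
\item[A7, A8:] In the product reading, the mean of $Q_{|\Y_i}$ is the marginal $\pb_i$ of $\pb$. By independence, the mean of $Q_{|\Y_1}\otimes Q_{|\Y_2}$ is $\pb_1\otimes\pb_2$. Both criteria follow from $H(\pb)\le H(\pb_1)+H(\pb_2)=H(\pb_1\otimes\pb_2)$. In the block reading, restriction and concatenation preserve the mean of each coordinate. The sum $-\sum_y\pb(y)\log\pb(y)$ splits over the two blocks, so both criteria hold with equality.
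\end{itemize}

For iv.), note that $\log(K/\eps)\ge\log4>1$, so $\eps\log(K/\eps)\ge\frac12\omega_K(\eps)$. The claim now follows from Theorem~\ref{thm:nec}~i.). \qed

\subsection*{Proof of Corollary \ref{cor:block}}
Now $\sT=G(\pb)$, $\sE=U$ and $\sA=G(\pb)-U$. By Lemma~\ref{lem:u}, $\sE(\delta_q)=0$ and $\sE(M_\lambda)=G(\lambda)$, and \eqref{eq:lower} and \eqref{eq:lowerT} still hold. The proof of Proposition~\ref{prop:induce} therefore shows that $\D_0$ induces these functions. The Gini index vanishes at the vertices, is maximal at $\Unif$, and is a sum over labels. The verification of A0--A6, and of A7 and A8 in the block reading, thus carries over with $1-1/K$ in place of $\log K$.

Since $t(1-t)$ is $1$-Lipschitz on $[0,1]$, we have $|\sT(Q)-\sT(Q')|\le2\W(Q,Q')$. Lemma~\ref{lem:u} gives $|\sE(Q)-\sE(Q')|\le3\W(Q,Q')$. Hence $\D_0\le5\W$. \qed

\subsection*{Proof of Proposition \ref{prop:dir}}
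The coordinate $X=p(y)$ has a Beta distribution with parameters $\alpha=\alpha_y$ and $\beta=\alpha_0-\alpha_y$. Its mean is $m=m_y$ and its variance is $m(1-m)/(\alpha_0+1)$. We have
\[
\frac{\mathrm d}{\mathrm dt}\big[t^\alpha(1-t)^\beta\big]=\alpha_0(m-t)\,t^{\alpha-1}(1-t)^{\beta-1}.
\]
Integrating over $[0,m]$ gives
\[
\E|X-m|=2\,\E[(m-X)_+]=\frac{2\,m^\alpha(1-m)^\beta}{\alpha_0B(\alpha,\beta)} .
\]
Substituting into \eqref{eq:u} yields the formula. \qed

\end{document}
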